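\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matH}{\mathbf{H}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matO}{\mathbf{O}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\matQ}{\mathbf{Q}}
\newcommand{\matU}{\mathbf{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wtwo}{\mathrm{W}[2]}

\title{A Quadratic Sparsity Barrier for Sparse PCA\\ at Inverse-Polynomial Accuracy, Assuming $\FPT\neq\Wtwo$}
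\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fountoulakis, Kundu, Kontopoulou and Drineas showed that, for a normalized covariance matrix, a global optimum of the $\ell_1$ relaxation of sparse PCA can be rounded to a vector that has $O(k/\epsilon^2)$ non-zero entries and is within $\epsilon$ of the best $k$-sparse value. We ask how many non-zero entries a polynomial-time algorithm needs for the same guarantee. Assuming $\FPT\neq\Wtwo$, we prove that $k^{2-\delta}\,\mathrm{poly}(1/\epsilon)$ entries do not suffice, for any $\delta>0$. The quadratic barrier, previously derived from average-case conjectures such as planted clique, thus follows from a worst-case assumption. In our instances $\epsilon$ is an arbitrarily small inverse power of $k$; constant $\epsilon$ is not covered. Under the same assumption, no polynomial-time algorithm distinguishes matrices for which basis pursuit fails on some $k$-sparse vector from matrices for which it recovers all $k^{2-\delta}$-sparse vectors. We prove this in a stronger $\ell_1/\ell_2$ form, in which the exponent is optimal.
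\end{abstract}

\paragraph{Keywords.} Sparse PCA, bicriteria approximation, hardness of approximation, null space property.

\section{Introduction}

A principal component of a dataset usually involves every feature, which makes it hard to read. Sparse PCA asks for a direction of large variance that involves only a few. For a positive semidefinite covariance matrix $\matA\in\R^{n\times n}$ and a sparsity level $k$, its optimal value is\footnote{Here $\|\x\|_0$ counts the non-zero entries of $\x$. For matrices and for functions on finite sets, $\|\cdot\|_p$ always denotes the entrywise $\ell_p$ norm.}
\begin{equation}\label{eqn:spca}
\cZ_k(\matA)=\max\left\{\x^T\matA\x \;:\; \|\x\|_2\le 1,\ \|\x\|_0\le k\right\}.
\end{equation}
We normalize so that $\mathbf{0}\preceq\matA\preceq\matI$. In particular, the rows of $\matA$ have norm at most one.

Since this problem is NP-hard, Fountoulakis, Kundu, Kontopoulou and Drineas~\cite{FKKD17} proposed to trade sparsity for accuracy. They replace the constraint $\|\x\|_0\le k$ by $\|\x\|_1\le\sqrt k$, as in~\cite{JTU03}, and round a maximizer of the relaxed problem at random. The outcome $\hat\x$ has at most $200k/\epsilon^2$ non-zero entries in expectation, and with constant probability it satisfies
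\begin{equation}\label{eqn:guarantee}
\|\hat\x\|_2\le 1+\epsilon
\qquad\text{and}\qquad
\hat\x^T\matA\hat\x\ \ge\ \cZ_k(\matA)-\epsilon .
\end{equation}
As they point out, their analysis needs a global maximizer of a non-convex problem, whereas their implementation finds a stationary point. They close by asking for better relaxations and for inapproximability results. Behind both questions lies the one studied here: how sparse can $\hat\x$ be if eqn.~(\ref{eqn:guarantee}) must be met in polynomial time on every input?

\vspace{0.02in}\noindent\textbf{Related work.} The quality of the $\ell_1$ relaxation is analyzed in~\cite{DMMW17}, and~\cite{LX26} proves NP-hardness for a continuous relaxation of eqn.~(\ref{eqn:spca}). Roundings of the semidefinite relaxation appear in~\cite{CDWZ20,DZ25}; the strongest of these guarantees depend on properties of the computed solution. Iakovidis and Pensia~\cite{IP26} give worst-case algorithms whose output may be much denser than $k$. When a top eigenvector of $\matA$ is itself $k$-sparse, about $k^2$ entries suffice, either by the linear programs of~\cite{SWW12,DH14} (see Section~\ref{sec:nsp}) or, given an eigengap, by the restarted truncated power method of~\cite{KSTZ26}.

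On the negative side, Magdon-Ismail~\cite{Mag17} and Chan, Papailiopoulos and Rubinstein~\cite{CPR16} study approximation at sparsity $k$. The latter prove NP-hardness for some constant factor, and hardness for every constant factor under the Small-Set Expansion hypothesis. The evidence that $k^2$ is a barrier comes from average-case reductions based on planted clique, both for sparse PCA~\cite{BR13,WBS16} and for certifying compressed sensing matrices~\cite{KZ14}. Among worst-case results, the closest to ours concern sparse vectors in subspaces. Exact verification of the null space property is intractable~\cite{TP14}. If NP does not have randomized quasi-polynomial algorithms, then neither the sparsest vector in a subspace~\cite{BGLR24} nor the largest $\ell_2/\ell_1$ ratio in a subspace~\cite{Bha26} can be approximated within almost-polynomial factors. Those factors are $n^{o(1)}$. The gaps below are polynomial, and they rest on a different assumption.

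\vspace{0.02in}\noindent\textbf{Our reduction.} Let $I$ and $J$ be sets of size $m$, and let $d$ be a large constant. To a bijection $\pi:I\to J$ we attach the indicator vector of those words in $[d]^{I\cup J}$ that carry the same symbol at $i$ and at $\pi(i)$, for every $i$. It has $d^m$ non-zero entries out of $d^{2m}$, which is where the exponent two comes from. A bijection holds about $m\log m$ bits. This exceeds the logarithm of the dimension by an unbounded factor, and leaves room for a solution of parameterized Set Cover.

We interrogate the unknown bijection with questions such as ``which chosen set covers this element?'' and ``where does $\pi$ send this subset of $I$?''. There are only $2^{O(m)}$ questions and answers, which is negligible next to $d^m$. We can therefore afford one block of variables for each short sequence of answered questions, and tie the blocks together by linear equations. An answer to a question of the second kind forces a symmetry on its block. If there is no small cover, then an uncertainty principle turns these symmetries into a proof that the root block is tiny in every nearly sparse solution.

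Several ingredients are borrowed. Storing an assignment in a bijection after guessing a histogram is the device of Cygan et al.~\cite{CFG17}. The tree of blocks is a signed variant of the Sherali--Adams hierarchy~\cite{SA90}. The symmetry is the familiar invariance of maximally entangled states (see, e.g.,~\cite{HW08}), and the uncertainty principle is derived from the Hausdorff--Young inequality.

\vspace{0.02in}\noindent\textbf{Our results: sparse PCA.} We assume $\FPT\ne\Wtwo$, that is, no algorithm decides in time $f(T)\cdot\mathrm{poly}(N)$, with $f$ computable, whether an $N$-vertex graph has a dominating set of size $T$. This assumption is implied by $\FPT\neq\mathrm{W}[1]$.\footnote{Our reduction is deterministic. All results extend to bounded-error randomized algorithms if the assumption is made against such algorithms.}

\begin{theorem}\label{thm:main}
Assume $\FPT\ne\Wtwo$ and fix $\delta\in(0,1)$. No polynomial-time algorithm, given a rational $n\times n$ matrix $\mathbf 0\preceq\matA\preceq\matI$, an integer $k$ with $k\le n\le k^2$ and a rational number $\lambda$, distinguishes between the following two cases:
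\begin{enumerate}
\item $\cZ_k(\matA)\ge\lambda$.
\item $\cZ_{k^{2-\delta}}(\matA)\le\lambda-k^{-\delta}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Assume $\FPT\ne\Wtwo$ and fix $\delta\in(0,1)$ and $C\ge1$. No algorithm running in time polynomial in the input size and in $1/\epsilon$ returns, for all $\mathbf 0\preceq\matA\preceq\matI$, $k$ and $\epsilon\in(0,1]$, a vector $\hat\x$ that satisfies eqn.~(\ref{eqn:guarantee}) and
$$\min\left\{\|\hat\x\|_0,\ \|\hat\x\|_1^2\right\}\ \le\ C\,k^{2-\delta}/\epsilon^{C}.$$
\end{corollary}

Under this assumption, then, no efficiently solvable relaxation and no rounding scheme can reproduce the trade-off of~\cite{FKKD17}. This remains so if $k$ is replaced by $k^{1.99}$ and $1/\epsilon^2$ by any polynomial.

The theorem has two limits. Its error is $k^{-\delta}$ for an arbitrarily small fixed $\delta$, so it says nothing about constant $\epsilon$. Also, the exponent two cannot be raised on instances with $n\le k^2$, where ordinary PCA already uses at most $k^2$ entries, but we do not prove a matching upper bound for larger $n$.

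\vspace{0.02in}\noindent\textbf{Our results: sparse recovery.} For the subspace form of the $\ell_1$ problem, the same reduction determines the exponent exactly.

\begin{theorem}\label{thm:nsp}
Assume $\FPT\ne\Wtwo$ and fix $\delta\in(0,1)$. No polynomial-time algorithm, given a rational subspace $\cV$ and an integer $k>2^{1/\delta}$, distinguishes between the following two cases:
\begin{enumerate}
\item Some non-zero $\y\in\cV$ has at least half of its $\ell_1$ norm on $k$ coordinates, and hence $\|\y\|_1\le2\sqrt k\,\|\y\|_2$.
\item Every $\y\in\cV$ satisfies $\|\y\|_1\ge k^{1-\delta}\|\y\|_2$.
\end{enumerate}
If $k^{1-\delta}$ is replaced by $3k$, the two cases can be distinguished in polynomial time.
\end{theorem}

Suppose that $\cV$ is the kernel of a measurement matrix. By the null space criterion~\cite[Chapter~4]{FR13}, in the first case some $k$-sparse vector is not the unique solution of basis pursuit. In the second case basis pursuit recovers every vector with fewer than $k^{2-2\delta}/4$ non-zero entries. So, unless $\FPT=\Wtwo$, every polynomial-time certificate of sparse recovery loses almost a square root in the sparsity on some matrices, as the linear programming certificate of~\cite{JN11} is known to do.

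\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries}\label{sec:prelim}

An instance of Set Cover consists of a non-empty universe $E$, a family $\cF$ of subsets of $E$ and an integer $T\geq 1$. Let $N$ be an upper bound on $|E|$, $|\cF|$ and $T$. We use the following theorem of Lin, Ren, Sun and Wang.

\begin{fact}[\cite{LRSW23}]\label{fact:cover}
Assume $\FPT\ne\Wtwo$ and fix $r\ge1$. No algorithm with running time $f(T)\cdot\mathrm{poly}(N)$, where $f$ is computable, distinguishes instances in which $T$ members of $\cF$ suffice to cover $E$ from instances in which every cover has more than $rT$ members.
\end{fact}

We fix the following constants, which depend only on $\delta$:
\begin{equation}\label{eqn:constants}
q=\left\lceil\frac6\delta\right\rceil,\quad
\frac1p=\frac12+\frac1q,\quad
B=4^{4q^2},\quad
\gamma=\frac1{4q^2B},\quad
D=\frac{8q^2}{\gamma},\quad
\ell=2^{8D},\quad
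d=\ell^{2q}.
\end{equation}
We will apply Fact~\ref{fact:cover} with $r=2q$, and we call an instance \emph{negative} if every cover has more than $2qT$ members. By increasing $N$ we may assume $N\ge d!$. Put
$$m=\lceil\log_2N\rceil,\qquad L=\ell^m,\qquad s=L^{4q-8}.$$
Let $I$ and $J$ be disjoint sets of size $m$. We call their elements \emph{sites}, and we call the elements of $\Omega=[d]^{I\cup J}$ \emph{words}. We have $d^m=L^{2q}$ and $|\Omega|=L^{4q}$. Hence, by H\"older's inequality,
\begin{equation}\label{eqn:norms}
\|F\|_2\le\|F\|_p\le L^4\|F\|_2\qquad\text{for all }F\in\R^\Omega.
\end{equation}
We will also use the standard estimate
\begin{equation}\label{eqn:tail}
\|\y-\y_{[t]}\|_2\le\|\y\|_1/\sqrt t,
\end{equation}
where $\y_{[t]}$ keeps the $t$ entries of $\y$ of largest magnitude. It holds because each discarded entry has magnitude at most $\|\y\|_1/t$.

\vspace{0.02in}\noindent\textbf{Colorings.} We give each set $\alpha\in\cF$ a coloring $a_\alpha:I\to[B]$, in such a way that
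\begin{equation}\label{eqn:code}
\left|\{i\in I: a_\alpha(i)=a_{\alpha'}(i)\}\right|\le\frac{m}{4q^2}\qquad\text{whenever }\alpha\ne\alpha'.
\end{equation}
A given coloring agrees in more than $m/(4q^2)$ sites with at most $2^mB^{m-m/(4q^2)}=2^{-m}B^m$ colorings. A greedy search therefore finds $2^m\ge N$ suitable colorings in time $\mathrm{poly}(N)$.

The construction also depends on $T$ colorings $c_1,\dots,c_T:J\to[B]$. Up to a renaming of $J$, such a tuple is determined by the number of sites that receive each color vector in $[B]^T$. With $h=B^T$, there are at most $(m+1)^h\le h!\,e^{m+1}$ possibilities, which is $f(T)\cdot\mathrm{poly}(N)$. The reduction will try all of them.

For $\tau\in[T]$, $\alpha\in\cF$ and $b\in[B]$, we say that $a_\alpha^{-1}(b)\subseteq I$ and $c_\tau^{-1}(b)\subseteq J$ are \emph{classes} of $(\tau,\alpha)$, and that they are \emph{opposite} to each other. A \emph{link} of $(\tau,\alpha)$ is an ordered pair $(R,R')$ of non-empty sets of equal size, where $R$ lies in a class (on either side) and $R'$ lies in the opposite class.

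\vspace{0.02in}\noindent\textbf{Rotations.} Let
$$
\matH_1=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix},
\qquad
\matH_2=\frac12\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}.
$$
Both are orthogonal. Each row of $\matH_1$ differs from each row of $\matH_2$ in an odd number of places, so all entries of $\matH_1\matH_2^T$ are $\pm1/2$ as well.

A \emph{splitting} is a bijection $\sigma:[d]\to[d/\ell]\times[\ell]$. It gives each symbol a \emph{head} in $[d/\ell]$ and a \emph{tail} in $[\ell]$. Recall that $\ell=4^{4D}$. For $j\in\{1,2\}$, let $\matO_{\sigma,j}$ be the orthogonal $d\times d$ matrix that equals $\matI\otimes\matH_j^{\otimes 4D}$ in the coordinates given by $\sigma$. It leaves heads alone and mixes tails.

\subsection{The linear system}\label{sec:system}

We define a rooted tree with \emph{main} nodes at levels $0,\dots,D$, and with \emph{intermediate} nodes between consecutive levels. The root is the main node at level $0$.
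\begin{itemize}
\item A main node $u$ at a level less than $D$ has an intermediate child $(u;e,\tau,\alpha)$ for each $e\in E$, $\tau\in[T]$ and $\alpha\in\cF$ with $e\in\alpha$.
\item An intermediate node $v=(u;e,\tau,\alpha)$ has a child $(v;R,R')$ for each link $(R,R')$ of $(\tau,\alpha)$. This child is a main node, and its level is one more than that of $u$.
\end{itemize}
Every node has at most $\max\{N^3,\,2\cdot4^m\}\le8^m$ children. So the number $K$ of nodes satisfies
$$K\le 8^{(2D+1)m}\le L.$$
Each node $u$ carries a block of variables $F_u\in\R^\Omega$. Let $n=K|\Omega|$, and let $\cW\subseteq\R^n$ be the space of all vectors $\z=(F_u)_u$ that satisfy the following equations, in which an empty sum is zero.
\begin{enumerate}
\item[(E1)] For each main node $u$ at a level less than $D$ and each $e\in E$,
$$F_u=\sum_{\tau\in[T]}\ \sum_{\alpha\ni e}F_{(u;e,\tau,\alpha)}.$$
\item[(E2)] For each intermediate node $v=(u;e,\tau,\alpha)$ and each non-empty subset $R$ of a class of $(\tau,\alpha)$,
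$$F_v=\sum_{R'\,:\,(R,R')\text{ is a link of }(\tau,\alpha)}F_{(v;R,R')}.$$
\item[(E3)] For each node $(v;R,R')$, each splitting $\sigma$ and each $j\in\{1,2\}$, the block $F_{(v;R,R')}\in(\R^d)^{\otimes(I\cup J)}$ is unchanged when $\matO_{\sigma,j}$ is applied simultaneously at all sites of $R\cup R'$.
\end{enumerate}
This system is rational and can be written down in time $\mathrm{poly}(N)$, with an exponent that depends on $\delta$ but not on $T$. A small cover gives a sparse solution.

\begin{lemma}\label{lem:complete}
Suppose that $T$ members of $\cF$ suffice to cover $E$. Then, for one of the tuples $(c_1,\dots,c_T)$ that we try, there is a vector $\Pi\in\{0,1\}^\Omega$ with exactly $L^{2q}$ ones, and a vector $\z\in\cW$ such that $F_\rt=\Pi$ and every block equals $\Pi$ or $0$.
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_T$ cover $E$, with repetitions allowed. Take the tuple in which each color vector occurs as often as it does among the vectors $(a_{\alpha_1}(i),\dots,a_{\alpha_T}(i))$, $i\in I$. Then there is a bijection $\pi:I\to J$ with $c_\tau(\pi(i))=a_{\alpha_\tau}(i)$ for all $i$ and $\tau$. Let $\Pi$ be the indicator of the words $\omega$ with $\omega_i=\omega_{\pi(i)}$ for all $i\in I$.

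For each $e\in E$ fix $\tau(e)$ with $e\in\alpha_{\tau(e)}$. Mark the root. If a main node $u$ at a level less than $D$ is marked, mark $(u;e,\tau(e),\alpha_{\tau(e)})$ for each $e$. If an intermediate node $v$ is marked, then for each $R$ as in (E2) mark $(v;R,R')$, where $R'=\pi(R)$ if $R\subseteq I$ and $R'=\pi^{-1}(R)$ if $R\subseteq J$. This pair is a link by the choice of $\pi$.

Put $\Pi$ on the marked nodes and $0$ elsewhere. Each sum in (E1) or (E2) has exactly one marked term if the parent is marked, and none otherwise, so these equations hold. Finally, $\Pi$ is the tensor product over the pairs $\{i,\pi(i)\}$ of the vector $\sum_{x\in[d]}\mathbf e_x\otimes\mathbf e_x$, which is fixed by $\matO\otimes\matO$ for every orthogonal $\matO$. At a marked node, $R\cup R'$ is a union of such pairs. This gives (E3).
\end{proof}

The next three subsections hold for every choice of $c_1,\dots,c_T$.

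\subsection{A bound for the mass on a thin set}

Our uncertainty principle says that a matrix with two unbiased symmetries cannot be concentrated on one row.

\begin{lemma}\label{lem:row}
Let $\matU_1$ and $\matU_2$ be orthogonal $\Delta\times\Delta$ matrices such that all entries of $\matU_1$, $\matU_2$ and $\matU_1\matU_2^T$ have magnitude $\Delta^{-1/2}$. If $\matU_j\matM\matU_j^T=\matM$ for $j=1,2$, then every row $\h^T$ of $\matM$ satisfies
$$\|\h\|_p\le\Delta^{-1/(2q)}\|\matM\|_p.$$
\end{lemma}

\begin{proof}
We have $\matM\matU_j^T=\matU_j^T\matM$. So $(\matU_j\h)^T$ is a combination of the rows $\matM_{i*}$ with coefficients $\pm\Delta^{-1/2}$. The triangle inequality and H\"older's inequality give
\begin{equation}\label{eqn:rotated}
\|\matU_j\h\|_p\le\Delta^{-1/2}\sum_{i}\|\matM_{i*}\|_p\le\Delta^{1/2-1/p}\|\matM\|_p=\Delta^{-1/q}\|\matM\|_p .
\end{equation}
Let $p'$ be the conjugate exponent of $p$. The matrix $\matU_1\matU_2^T$ has norm $1$ from $\ell_2$ to $\ell_2$, and norm $\Delta^{-1/2}$ from $\ell_1$ to $\ell_\infty$. By the Riesz--Thorin theorem with parameter $2/q$, its norm from $\ell_p$ to $\ell_{p'}$ is at most $\Delta^{-1/q}$. Together with eqn.~(\ref{eqn:rotated}) this yields
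$$
\|\h\|_2^2=\|\matU_1\h\|_2^2\le\|\matU_1\h\|_p\|\matU_1\h\|_{p'}
\le\Delta^{-1/q}\|\matU_1\h\|_p\|\matU_2\h\|_p\le\Delta^{-3/q}\|\matM\|_p^2 .
$$
Since $\|\h\|_p\le\Delta^{1/q}\|\h\|_2$, the lemma follows.
\end{proof}

Call a set $\Gamma\subseteq\Omega$ \emph{$(R,R',\sigma)$-thin} if it has the following property: whenever two words of $\Gamma$ agree outside $R\cup R'$ and have the same $\sigma$-heads on $R$, they agree on $R$. We write $F\one_\Gamma$ for the vector obtained from $F$ by zeroing the entries outside $\Gamma$.

\begin{lemma}\label{lem:thin}
Let $\z\in\cW$, let $F$ be its block at a node $(v;R,R')$, and let $\Gamma$ be $(R,R',\sigma)$-thin. Then
$$\|F\one_\Gamma\|_p\le\ell^{-|R|/(2q)}\|F\|_p.$$
\end{lemma}

\begin{proof}
Fix the symbols outside $R\cup R'$ and the heads on $R\cup R'$. The corresponding entries of $F$ form a square matrix $\matM$ of order $\Delta=\ell^{|R|}$, whose rows are indexed by the tails on $R$ and whose columns are indexed by the tails on $R'$. By (E3), $\matU_j\matM\matU_j^T=\matM$ for $\matU_j=\matH_j^{\otimes4D|R|}$, and these two matrices satisfy the hypothesis of Lemma~\ref{lem:row}. By thinness, $\Gamma$ meets at most one row of $\matM$. Apply Lemma~\ref{lem:row}, take $p$-th powers, and sum over all ways of fixing the symbols and heads.
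\end{proof}

\subsection{Covering a small set by thin sets}

A word in a small set has many symbols that can be guessed from the earlier ones, whatever the order of the sites. Given $2q$ different sets from $\cF$, we can order the sites so that almost every site comes before its opposite class for one of these sets. Together, these two observations produce thin sets.

\begin{lemma}\label{lem:covering}
Let $S\subseteq\Omega$ with $1\le|S|\le s$. There are sets $\Gamma(\tau,\beta,\sigma,R)\subseteq S$, indexed by $\tau\in[T]$, $\beta\in\cF$, splittings $\sigma$ and sets of sites $R$, with the following property. For every $\omega\in S$, every $\tau\in[T]$ and every subfamily $\cF'\subseteq\cF$ of size $2q$, there exist $\alpha,\beta\in\cF'$, a splitting $\sigma$ and a set $R$ such that $\omega\in\Gamma(\tau,\beta,\sigma,R)$ and
\begin{enumerate}
\item[(a)] $R$ lies in a class of $(\tau,\alpha)$, and $|R|\ge\gamma m$;
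\item[(b)] $\Gamma(\tau,\beta,\sigma,R)$ is $(R,R',\sigma)$-thin for every link $(R,R')$ of $(\tau,\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the sets.} Given $\tau$ and $\beta$, list the sites in the order
\begin{equation}\label{eqn:order}
c_\tau^{-1}(1),\ a_\beta^{-1}(1),\ c_\tau^{-1}(2),\ a_\beta^{-1}(2),\ \dots,\ c_\tau^{-1}(B),\ a_\beta^{-1}(B),
\end{equation}
with some fixed order inside each class. Let $\omega_{<t}$ denote the symbols of $\omega$ before site $t$, and let $Y$ be a uniformly random word of $S$. For $\omega\in S$ define the list
$$\Lambda_t(\omega)=\left\{x\in[d]\;:\;\Pr\left[Y_t=x\mid Y_{<t}=\omega_{<t}\right]\ge\ell^2/d\right\}.$$
It depends on $\omega$ only through $\omega_{<t}$, and it has at most $d/\ell^2$ elements. Let $\Gamma(\tau,\beta,\sigma,R)$ consist of those $\omega\in S$ such that, for every $t\in R$, the symbol $\omega_t$ belongs to $\Lambda_t(\omega)$ and no other element of $\Lambda_t(\omega)$ has the same $\sigma$-head.

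We claim that this set is $(R,R',\sigma)$-thin whenever all of $R$ precedes all of $R'$. Take two of its words that agree outside $R\cup R'$ and have the same heads on $R$. Suppose that they differ on $R$, and let $t$ be the first site of $R$ at which they do. No site of $R'$ precedes $t$, so the two words agree before $t$ and have the same list at $t$. Their symbols at $t$ both lie in this list and share a head. They are therefore equal, a contradiction.

\emph{Step 2: the choice of $\beta$.} Now fix $\omega$, $\tau$ and $\cF'$. At each site $i\in I$, at most one member of $\cF'$ has a strictly larger color than all the others. So there is a $\beta\in\cF'$ for which this happens at no more than $m/(2q)$ sites. By eqn.~(\ref{eqn:code}), $\beta$ has the same color as another member of $\cF'$ at no more than $(2q-1)m/(4q^2)\le m/(2q)$ sites. Hence, apart from at most $m/q$ \emph{exceptional} sites, each $i\in I$ has some $\alpha\in\cF'\setminus\{\beta\}$ with $a_\alpha(i)>a_\beta(i)$.

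Use the order~(\ref{eqn:order}) for this $\beta$. Assign each non-exceptional $i\in I$ to such an $\alpha$, and to the class of $(\tau,\alpha)$ that contains $i$. The opposite class is $c_\tau^{-1}(a_\alpha(i))$, and all of it comes after $i$. Assign each site of $J$ to $\beta$, and to the class of $(\tau,\beta)$ that contains it. Again, all of the opposite class comes after the site. In total we use at most $2qB$ pairs of a member of $\cF'$ and a class.

\emph{Step 3: the choice of $\alpha$.} Call a site $t$ \emph{predictable} if $\omega_t\in\Lambda_t(\omega)$, and let $g$ be the number of predictable sites. By the chain rule,
$$\ell^{-(4q-8)m}\le\frac1{|S|}=\prod_t\Pr\left[Y_t=\omega_t\mid Y_{<t}=\omega_{<t}\right]\le\left(\frac{\ell^2}{d}\right)^{2m-g}=\ell^{-(2q-2)(2m-g)}.$$
Thus $(2q-2)g\ge4m$, and so $g\ge2m/q$. At least $m/q$ predictable sites are not exceptional. Among them there is a set $R_0$ of size at least $m/(2q^2B)=2\gamma m$ whose sites were all assigned to the same $\alpha\in\cF'$ and the same class of $(\tau,\alpha)$.

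\emph{Step 4: the choice of $\sigma$ and $R$.} Under a uniformly random splitting, two given distinct symbols share a head with probability $(\ell-1)/(d-1)\le\ell/d$. So, for $t\in R_0$, the probability that $\omega_t$ shares its head with another element of $\Lambda_t(\omega)$ is at most $1/\ell\le1/2$. Choose $\sigma$ so that this happens for at most half of the sites of $R_0$, and let $R$ consist of the other sites of $R_0$. Then $\omega\in\Gamma(\tau,\beta,\sigma,R)$ and (a) holds. Since all of $R$ precedes the opposite class, (b) follows from Step~1.
\end{proof}

\subsection{A bound for the root block}

The next lemma is the only place where we use the absence of a small cover.

\begin{lemma}\label{lem:level}
Suppose that the instance is negative. Let $\z\in\cW$, let $u$ be a main node at a level less than $D$, and let $S\subseteq\Omega$ with $|S|\le s$. Then
$$\|F_u\one_S\|_p\le 2^{-16qm}\max_{u'}\|F_{u'}\|_p,$$
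where $u'$ ranges over the main nodes at the next level, and an empty maximum is zero.
\end{lemma}

\begin{proof}
We may assume that $S$ is not empty. Take the sets given by Lemma~\ref{lem:covering}. Call a tuple $(v,\beta,\sigma,R)$ \emph{admissible} if $v=(u;e,\tau,\alpha)$ is a child of $u$ and conditions (a) and (b) of that lemma hold. We claim that, entrywise,
\begin{equation}\label{eqn:pointwise}
|F_u|\one_S\ \le\ N^2\sum_{(v,\beta,\sigma,R)\text{ admissible}}|F_v|\,\one_{\Gamma(\tau,\beta,\sigma,R)}.
\end{equation}
Fix $\omega\in S$ with $F_u(\omega)\ne0$. Each sum in (E1) has at most $N^2$ terms. So for each $e\in E$ we can select a pair $(\tau,\alpha)$ with $e\in\alpha$ and
\begin{equation}\label{eqn:heavy}
|F_{(u;e,\tau,\alpha)}(\omega)|\ge|F_u(\omega)|/N^2.
\end{equation}
The selected sets cover $E$, so more than $2qT$ distinct sets were selected. Hence some $\tau$ was selected together with $2q$ distinct sets; call this family $\cF'$. Apply Lemma~\ref{lem:covering} to $\omega$, $\tau$ and $\cF'$ to obtain $\alpha$, $\beta$, $\sigma$ and $R$. Since $\alpha\in\cF'$, eqn.~(\ref{eqn:heavy}) holds for some child $v=(u;e,\tau,\alpha)$. The tuple $(v,\beta,\sigma,R)$ is admissible and its set $\Gamma$ contains $\omega$. This proves eqn.~(\ref{eqn:pointwise}).

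For an admissible tuple with set $\Gamma$, equation (E2) and Lemma~\ref{lem:thin} give
$$\|F_v\one_\Gamma\|_p\le\sum_{R'}\|F_{(v;R,R')}\one_\Gamma\|_p\le\sum_{R'}\ell^{-\gamma m/(2q)}\|F_{(v;R,R')}\|_p .$$
By eqn.~(\ref{eqn:constants}), $\ell^{\gamma/(2q)}=2^{4D\gamma/q}=2^{32q}$. There are at most $N^3$ choices of $v$, at most $N$ choices of $\beta$, $d!\le N$ choices of $\sigma$, and at most $8^m$ links $(R,R')$. Since $N\le2^m$, taking $\ell_p$ norms in eqn.~(\ref{eqn:pointwise}) gives
$$\|F_u\one_S\|_p\le2^{10m-32qm}\max_{u'}\|F_{u'}\|_p,$$
which implies the lemma.
\end{proof}

We now iterate this bound down the tree.

\begin{lemma}\label{lem:root}
Suppose that the instance is negative. For every $\z\in\cW$ and every $\x\in\R^n$ with $\|\x\|_0\le s$,
$$\|F_\rt\|_2\le L^{4-2q}\|\z\|_2+2L^4\|\z-\x\|_2 .$$
\end{lemma}

\begin{proof}
Let $M_j$ be the largest value of $\|F_u\|_p$ over the main nodes $u$ at level $j$. Let $S_u$ be the support of the block of $\x$ at $u$, so that $|S_u|\le s$. By eqn.~(\ref{eqn:norms}), the part of $F_u$ outside $S_u$ has $\ell_p$ norm at most $L^4\|\z-\x\|_2$. Lemma~\ref{lem:level} then gives
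$$M_j\le2^{-16qm}M_{j+1}+L^4\|\z-\x\|_2\qquad(0\le j<D).$$
Since $2^{-16qmD}=L^{-2q}$, we obtain $M_0\le L^{-2q}M_D+2L^4\|\z-\x\|_2$. Finally, $\|F_\rt\|_2\le M_0$ and $M_D\le L^4\|\z\|_2$ by eqn.~(\ref{eqn:norms}).
\end{proof}

\subsection{Proving Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\matP$ be the orthogonal projection onto $\cW$. It is rational and can be computed in time $\mathrm{poly}(N)$. Let $\matQ$ be the coordinate projection onto the root block. Put
$$\mu=L^{-9},\qquad \matA=(1-\mu)\matP+\mu\matQ,\qquad k=L^{2q+1},\qquad\lambda=1-\mu+\frac\mu L .$$
Then $\mathbf 0\preceq\matA\preceq\matI$ and $k\le L^{4q}\le n\le L^{4q+1}\le k^2$.

Suppose first that $T$ sets suffice to cover $E$, and take the colorings and the vector $\z$ from Lemma~\ref{lem:complete}. Since there are at most $L$ blocks, $\|\z\|_0\le k$ and $\|\matQ\z\|_2^2\ge\|\z\|_2^2/L$. Also $\matP\z=\z$. Hence $\cZ_k(\matA)\ge\lambda$.

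Suppose next that the instance is negative, and take any colorings. Let $\x$ be a unit vector with $\|\x\|_0\le s$. Put $\z=\matP\x$ and $\eta=\|\x-\z\|_2$. By Lemma~\ref{lem:root},
$$\|\matQ\x\|_2\le\|\matQ\z\|_2+\eta\le L^{-1}+3L^4\eta .$$
Since $\x^T\matP\x=1-\eta^2$ and $L\ge36$, it follows that
\begin{align*}
\x^T\matA\x&\le(1-\mu)(1-\eta^2)+\mu\left(2L^{-2}+18L^8\eta^2\right)\\
&=1-\mu+2\mu L^{-2}-\left(1-\mu-18/L\right)\eta^2\\
&\le\lambda-\mu\left(L^{-1}-2L^{-2}\right)\ \le\ \lambda-L^{-11}.
\end{align*}
As $\matA\succeq\mathbf 0$, this shows that $\cZ_s(\matA)\le\lambda-L^{-11}$. Because $q\ge6/\delta$,
$$s=k^{2-10/(2q+1)}\ge k^{2-\delta}\qquad\text{and}\qquad L^{-11}=k^{-11/(2q+1)}\ge k^{-\delta},$$
so we are in the second case of the theorem.

Given a polynomial-time algorithm that distinguishes the two cases, run it once for each of the $f(T)\cdot\mathrm{poly}(N)$ tuples of colorings, and accept if some run reports the first case. This procedure accepts if $T$ sets suffice to cover $E$, and it rejects if the instance is negative. That contradicts Fact~\ref{fact:cover}.
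\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Suppose that such an algorithm exists. We use it to solve the problem of Theorem~\ref{thm:main} with $\delta'=\delta/(C+4)$ in place of $\delta$. We may assume that $k$ is large, since otherwise $n\le k^2$ is bounded and exhaustive search applies.

Run the algorithm with a rational $\epsilon$ between $k^{-\delta'}/12$ and $k^{-\delta'}/6$, and put $\y=\hat\x/(1+\epsilon)$. Then $\|\y\|_2\le1$, and so $\|\y\|_1^2\le\|\y\|_0$. Hence $\|\y\|_1^2\le Ck^{2-\delta}/\epsilon^C$. In the first case of the theorem,
$$\y^T\matA\y\ge\cZ_k(\matA)-3\epsilon\ge\lambda-3\epsilon.$$
For the second case, let $t=\lceil Ck^{2-\delta}/\epsilon^{C+2}\rceil$. Then $t=O(k^{2-2\delta'})$, so $t\le k^{2-\delta'}$ for large $k$. By eqn.~(\ref{eqn:tail}), $\|\y-\y_{[t]}\|_2\le\epsilon$, and therefore
$$\y^T\matA\y\le\cZ_t(\matA)+2\epsilon\le\lambda-k^{-\delta'}+2\epsilon\le\lambda-4\epsilon .$$
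So the value $\y^T\matA\y$ tells the two cases apart.
\end{proof}

\section{Proof of Theorem~\ref{thm:nsp}}\label{sec:nsp}

We keep the space $\cW$, but now put $k=L^{2q}$. For $\z\in\cW$ define
$$\y(\z)=\Big(F_\rt,\ \underbrace{\frac{\z}{sL},\ \dots,\ \frac{\z}{sL}}_{s\text{ copies}}\Big),$$
and let $\cV$ be the set of all these vectors. Then
\begin{equation}\label{eqn:ynorms}
\|\y(\z)\|_1=\|F_\rt\|_1+\frac{\|\z\|_1}{L},\qquad
\|\y(\z)\|_2\le\|F_\rt\|_2+\frac{\|\z\|_2}{\sqrt s\,L}.
\end{equation}

If $T$ sets suffice to cover $E$, take the colorings and the vector $\z$ from Lemma~\ref{lem:complete}. Its root block consists of $k$ ones and otherwise zeros, while $\|\z\|_1/L\le k$. So we are in the first case of the theorem.

If the instance is negative, apply Lemma~\ref{lem:root} with $\x=\z_{[s]}$. By eqn.~(\ref{eqn:tail}) and $\sqrt s=L^{2q-4}$,
$$\|F_\rt\|_2\le L^{4-2q}\|\z\|_2+2L^{8-2q}\|\z\|_1\le3L^{8-2q}\|\z\|_1 .$$
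Combining this with eqn.~(\ref{eqn:ynorms}), we get
$$\|\y(\z)\|_2\le4L^{8-2q}\|\z\|_1\le L^{10-2q}\|\y(\z)\|_1=k^{-1+5/q}\|\y(\z)\|_1 .$$
Since $5/q\le\delta$, we are in the second case. Trying all tuples of colorings, as before, proves the hardness statement.

The algorithmic statement uses a known test~\cite{JN11,SWW12,DH14}. By solving one linear program per coordinate, compute
$$\rho=\max\left\{\|\y\|_\infty\;:\;\y\in\cV,\ \|\y\|_1\le1\right\}.$$
In the first case $\rho\ge1/(2k)$. If instead $\|\y\|_1\ge3k\|\y\|_2$ for all $\y\in\cV$, then $\rho\le1/(3k)$. \qed

\vspace{0.05in}
The same linear programs give the upper bound mentioned in the introduction. Suppose that the top eigenspace of $\matA$ contains a non-zero $k$-sparse vector. Then they find a top eigenvector $\y$ with $\|\y\|_1\le k\|\y\|_\infty\le k\|\y\|_2$. By eqn.~(\ref{eqn:tail}), its $\lceil k^2/\epsilon\rceil$ largest entries carry a $1-\epsilon$ fraction of its squared norm. After normalization, they therefore capture a $1-\epsilon$ fraction of the top eigenvalue.

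\section{Open problems}

Does Theorem~\ref{thm:main} hold with a constant error in place of $k^{-\delta}$? Our construction cannot give this, because the root block carries only an inverse-polynomial share of the sparse solution. Can the assumption be weakened to $\mathrm P\ne\mathrm{NP}$? A bijection on $O(\log n)$ sites stores only $O(\log n\log\log n)$ bits, so this would need a much richer family of sparse vectors. Finally, we do not know whether $k^2\,\mathrm{poly}(1/\epsilon)$ non-zero entries, or even $\mathrm{poly}(k/\epsilon)$, suffice to meet eqn.~(\ref{eqn:guarantee}) in polynomial time for every matrix.

\end{document}
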